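# Worst-case dropout aversion in deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained with dropout is used with dropout turned off. We ask how much worse than a constant predictor it can then be, on its own training distribution, if training finds a global optimum. With weight decay it is never worse. For ReLU networks of width $n$ and any fixed depth $d$, with the square loss and dropout probability $1/2$, we show that the worst-case excess risk (the *dropout aversion* of Helmbold and Long) is $\Theta(n\,2^{n(d-2)})$ times the variance of the label. The upper bound comes from an identity: the prediction of any ReLU network is exactly its average output under a heavier form of dropout. The lower bound comes from solving the dropout training problem exactly, at every depth and every width $n\ge3$, for a distribution on three examples. We also determine, up to an absolute constant, the largest ratio of a network's risk to its dropout criterion.

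## 1 Introduction

Dropout [5, 11] trains one model and predicts with another. Training minimizes the *dropout criterion* $J_D$, the expected loss of a network whose nodes are deleted at random. Predictions come from the intact network, whose expected loss is the *risk* $R$.

Helmbold and Long [4] call $J_D-R$ the *dropout penalty*, and they observed that it can be negative when there are hidden ReLUs. They also defined the *dropout aversion* of a distribution: the largest excess risk of a minimizer of $J_D$. They proved that the aversion is unaffected by rescaling the features and is quadratic in the scale of the labels, but they did not bound its size.

A negative penalty removes the most basic guarantee that a regularizer provides. A minimizer of the weight-decay criterion has risk at most $\mathrm{Var}(y)$, because its penalty is non-negative and the best constant predictor pays no penalty. We ask what replaces this guarantee for dropout. It is not obvious that anything does, since the weights are unconstrained and the intact network is not one of the networks whose losses are averaged in $J_D$.

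For networks with $d-1$ hidden layers of $n\ge 3$ nodes, we prove the following.

- The output of the intact network equals its average output under *heavier* dropout, with rates that depend on the node and the input (Theorem 1).
- The supremum of $R/J_D$ is $\Theta(n\,2^{(n-2)(d-2)})$, with absolute constants (Theorem 3).
- The largest dropout aversion, divided by $\mathrm{Var}(y)$, lies between $\frac{n}{1200}2^{(n-3)(d-2)}$ and $8(n+1)2^{(n-2)(d-2)}$ (Theorem 6). So global optima can be nearly as bad as the bound for arbitrary networks allows. Our optimal networks use all but one node of each lower hidden layer to inhibit the layer above.
- In shallow networks, no tie-breaking rule avoids the failure. With one hidden layer, there are eleven examples with labels in $\{0,1\}$ on which *every* minimizer has risk $\Omega(n)$. With two hidden layers, there is a distribution on two examples for which every near-minimizer has risk $2^{\Omega(n)}\mathrm{Var}(y)$ (Theorems 9 and 10).

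As in [4], the inputs are dropped along with the hidden nodes, and our subject is the criterion rather than an algorithm for minimizing it.

### Related work

Wager, et al [12] showed that the dropout penalty is non-negative for generalized linear models. The same holds for linear networks, whose output is their average output under dropout [2, 4]. Helmbold and Long [4] gave a ReLU network with $R/J_D=64/54$, and proved that a negative penalty requires a negative weight, bias or input. Our networks borrow an idea from their first-one gadget, in which inhibition makes a node respond to which of its inputs were kept.

Ma, et al [7] bounded the difference between the intact output and the average dropout output in terms of operator norms, variances and per-layer gaps. Our upper bounds involve only $n$, $d$ and $J_D$. Manita, et al [8] gave networks that approximate a target with dropout on but not with dropout off, as well as networks that do both. Neither paper shows that such a gap occurs at a minimizer of the criterion.

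Mianjy, et al [9, 10] characterized global optima of dropout in linear networks. Arora, et al [1] analyzed one hidden ReLU layer without input dropout, where the penalty is non-negative; equation (1) below is their formula. We know of no earlier exact solution of a nontrivial dropout problem for ReLU networks of arbitrary depth.

Theorem 9 adapts the "spikes" found by Boursier and Flammarion [3] and Joshi, et al [6] in minimum-norm interpolation. Their spikes hurt between the training inputs. With dropout, a spike is evaluated at a training input.

Section 2 sets up notation and Section 3 proves the identity. Section 4 treats the penalty, Section 5 the aversion, and Section 6 the cases where all minimizers fail. Section 7 lists what remains open.

## 2 Preliminaries

A network $\mathcal W=(W_1,\mathbf b_1,\dots,W_{d-1},\mathbf b_{d-1},\mathbf w,b)$ has $K$ inputs, $d-1\ge1$ fully connected hidden layers of $n\ge3$ nodes computing $\sigma(a)=\max(0,a)$, and a linear output node. Our lower bounds use $K=1$. They extend to any $K$ by appending features that are always zero.

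Under dropout, each input and hidden node is independently set to zero or doubled, with probability $1/2$ each. Write $\mathcal D(\mathcal W,\mathbf x,\mathcal R)$ for the output under dropout pattern $\mathcal R$. For a distribution on examples $(\mathbf x,y)$ with $\mathbf Ey^2<\infty$, let
$$R(\mathcal W)=\mathbf E(\mathcal W(\mathbf x)-y)^2,\qquad J_D(\mathcal W)=\mathbf E(\mathcal D(\mathcal W,\mathbf x,\mathcal R)-y)^2 .$$
When $J_D$ has minimizers, the *dropout aversion* is the supremum over them of $R(\mathcal W)-\inf R$.

Put $L=d-2$. Hidden layers $1,\dots,L$ are the *inner* layers, and layer $L+1$ is the *top* layer. For $\mathbf z\in\mathbb R^K$ and $m=(m_1,\dots,m_L)\in([0,1]^n)^L$, define
$$\mathbf h_1=\sigma(W_1\mathbf z+\mathbf b_1),\qquad \mathbf h_{\ell+1}=\sigma\big(W_{\ell+1}(2m_\ell\odot\mathbf h_\ell)+\mathbf b_{\ell+1}\big),\qquad \mathbf u(\mathbf z,m)=\mathbf w\odot\mathbf h_{L+1},$$
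where $\odot$ is the componentwise product. With $S(\mathbf u)=\sum_iu_i$, we have $\mathcal W(\mathbf x)=b+S(\mathbf u(\mathbf x,\tfrac12))$.

An *inner pattern* $\omega$ is a $0/1$-valued $m$. It is *live* if it keeps at least one node in each inner layer, and it is a *path* if it keeps exactly one in each. (For $L=0$ there is a single inner pattern, and it is a path.) If $\omega_\ell=\mathbf 0$, then $\mathbf u(\mathbf z,\omega)$ depends on neither $\mathbf z$ nor the layers of $\omega$ below $\ell$. Unless another distribution is named, expectations over inner patterns are uniform.

Given the dropped-out input $\mathbf z$ and the inner pattern $\omega$, averaging the loss over the top layer's dropout gives $\Lambda(b-y,\mathbf u(\mathbf z,\omega))$, where
$$\Lambda(\beta,\mathbf u)=(\beta+S(\mathbf u))^2+\sum_iu_i^2 .\tag{1}$$
Since $\beta+\boldsymbol\theta\cdot\mathbf u=(\beta+S(\mathbf u))-\sum_i(1-\theta_i)u_i$, Cauchy–Schwarz gives
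$$(\beta+\boldsymbol\theta\cdot\mathbf u)^2\le(n+1)\Lambda(\beta,\mathbf u)\qquad\text{for all }\boldsymbol\theta\in[0,1]^n.\tag{2}$$
We use the inner product $\langle\mathbf u,\mathbf v\rangle=S(\mathbf u)S(\mathbf v)+\mathbf u\cdot\mathbf v$ and its norm, so that $\|\mathbf u\|^2=\Lambda(0,\mathbf u)$.

When $K=1$, we abbreviate $\mathbf u^{(x)}(\omega)=\mathbf u(2x,\omega)$. The criterion for a single example $(x,y)$ is then
$$\tfrac12\mathbf E\Lambda(b-y,\mathbf u^{(x)})+\tfrac12\mathbf E\Lambda(b-y,\mathbf u^{(0)}).\tag{3}$$

For instance, let $d=2$, let $n$ be even, and let the network compute $\sigma(x)-2\sigma(x-1)$, with each term split evenly among $n/2$ nodes. On the example $(1,0)$ its risk is $1$. Dropout only ever presents the inputs $0$ and $2$, and (3) gives $J_D=8/n$.

## 3 Prediction as heavier dropout

The intact network is usually regarded as an approximation to the average over dropout patterns. It is an exact average, with respect to a different distribution.

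**Theorem 1.** *For every $\mathcal W$ and $\mathbf x$ there are numbers $p_j\in[0,1/2]$, one for each hidden node $j$, such that $\mathcal W(\mathbf x)=\mathbf E\,\mathcal D(\mathcal W,\mathbf x,\mathcal R)$ when $\mathcal R$ independently keeps each input with probability $1/2$ and each hidden node $j$ with probability $p_j$. (Kept nodes are still doubled.)*

Noise can only raise the mean value of a ReLU, and dropping the node more often brings the mean back down. We will need this argument in a more general form.

**Lemma 2.** *Let $\mathbf Z$ be a finitely supported random vector with mean $\mathbf z$, and let $m\in([0,1]^n)^L$. There are $\boldsymbol\theta_1,\dots,\boldsymbol\theta_{L+1}\in[0,1]^n$, with $\boldsymbol\theta_\ell$ depending on $m$ only through $m_1,\dots,m_{\ell-1}$, for which the following holds. If the inner pattern $\Omega$ is independent of $\mathbf Z$ and has independent entries with $\mathbf E\Omega_\ell=m_\ell\odot\boldsymbol\theta_\ell$, then*
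$$\mathbf h_\ell(\mathbf z,m)=\boldsymbol\theta_\ell\odot\mathbf E\,\mathbf h_\ell(\mathbf Z,\Omega)\qquad(1\le \ell\le L+1).$$

**Proof:** Let $\mathbf a_\ell$ be the argument of $\sigma$ in layer $\ell$. We choose the $\boldsymbol\theta_\ell$ in order, maintaining $\mathbf a_\ell(\mathbf z,m)=\mathbf E\,\mathbf a_\ell(\mathbf Z,\Omega)$. This holds for $\ell=1$. If it holds for $\ell$, Jensen's inequality gives
$$\mathbf 0\le\mathbf h_\ell(\mathbf z,m)\le\mathbf E\,\mathbf h_\ell(\mathbf Z,\Omega).$$
Let $\boldsymbol\theta_\ell$ be the componentwise ratio, with $0/0=1$. For $\ell\le L$, the vector $\Omega_\ell$ is independent of $\mathbf h_\ell(\mathbf Z,\Omega)$, so
$$\mathbf E[\Omega_\ell\odot\mathbf h_\ell(\mathbf Z,\Omega)]=m_\ell\odot\boldsymbol\theta_\ell\odot\mathbf E\,\mathbf h_\ell(\mathbf Z,\Omega)=m_\ell\odot\mathbf h_\ell(\mathbf z,m).$$
Applying the affine map of layer $\ell+1$ completes the step. ∎

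**Proof** (of Theorem 1): Apply Lemma 2 with $\mathbf Z$ the dropped-out input and $m=\frac12$. Keep the nodes of each hidden layer $\ell$, including the top layer, with probabilities $\boldsymbol\theta_\ell/2$. ∎

The proof works for any non-negative convex activation and any dropout probability $q\in(0,1)$. The new distribution gives each pattern at most $q^{-n(d-1)}$ times its usual probability. Hence $R\le q^{-n(d-1)}J_D$ for every non-negative convex loss. For the square loss we can be much more precise.

## 4 How negative the dropout penalty can be

**Theorem 3.** *For every network and every example distribution,*
$$R(\mathcal W)\le 8(n+1)\,2^{(n-2)(d-2)}J_D(\mathcal W).$$
*For every $n\ge3$ and $d\ge2$, there are a network and a single example with*
$$R(\mathcal W)\ge\frac n8\,2^{(n-2)(d-2)}J_D(\mathcal W)>0 .$$

### 4.1 The upper bound

We use the standard $\chi^2$ change of measure, after merging patterns that the network cannot tell apart.

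**Proof** (of the upper bound): It suffices to treat one example $(\mathbf x,y)$. Take $\mathbf Z$ and $\Omega$ as in the proof of Theorem 1. Let $G(\omega)=\mathbf E_{\mathbf Z}\Lambda(b-y,\mathbf u(\mathbf Z,\omega))$, so that $J_D=\mathbf EG(\rho)$ for a uniform inner pattern $\rho$. By Lemma 2 and (2),
$$|\mathcal W(\mathbf x)-y|=\big|\mathbf E[b-y+\boldsymbol\theta_{L+1}\cdot\mathbf u(\mathbf Z,\Omega)]\big|\le\sqrt{n+1}\;\mathbf E\sqrt{G(\Omega)} .$$
Let $\tau(\omega)$ be obtained from $\omega$ by emptying every layer that lies below an empty layer. Then $G(\omega)=G(\tau(\omega))$, so Cauchy–Schwarz gives $(\mathbf E\sqrt{G(\Omega)})^2\le C_LJ_D$, where
$$C_L=\sum_{t\in\mathrm{range}(\tau)}\frac{\Pr(\tau(\Omega)=t)^2}{\Pr(\tau(\rho)=t)} .$$

Define $C_\ell$ in the same way from the first $\ell$ layers, with $C_0=1$. Let $a=\Pr(\Omega_\ell=\mathbf 0)$. No node is kept with probability above $1/2$, so no value of $\Omega_\ell$ has probability above $a$. Splitting on whether layer $\ell$ is empty,
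$$C_\ell=2^n\Big(a^2+C_{\ell-1}\sum_{\mathbf r\ne\mathbf 0}\Pr(\Omega_\ell=\mathbf r)^2\Big)\le2^n\big(a^2+a(1-a)C_{\ell-1}\big).$$
With $\lambda=2^{n-2}\ge2$, this gives $C_1\le4\lambda$ and $C_\ell\le4\lambda+\lambda C_{\ell-1}$. Therefore $C_L\le4(\lambda+\dots+\lambda^L)\le8\lambda^L$ for $L\ge 1$, and the bound $8\lambda^L$ is trivial for $L=0$. ∎

### 4.2 Tripwire networks

The matching networks pass a signal along a single path. The other inner nodes cut the signal off if it is too large.

**Definition 4.** Let $\omega^*$ be a path, and let $\mathbf v\in\mathbb R^n$ have no zero entries. Call the nodes kept by $\omega^*$ *carriers* and the other inner nodes *alarms*. In the *tripwire network* $\mathcal T_{\mathbf v}$, all nodes of hidden layer $\ell$ receive the same weighted sum $t_\ell$.

- $t_1$ is half of the value received from the input.
- In inner layer $\ell$, the carrier computes $\sigma(t_\ell)$ and each alarm computes $\sigma(t_\ell-1)$.
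- $t_{\ell+1}$ is half of the value received from the carrier, minus the sum of the values received from the alarms.
- If $v_i>0$, top node $i$ computes $\sigma(t_{L+1})$ and has output weight $v_i/2$. Otherwise it computes $\sigma(t_{L+1}-1)$ and has output weight $v_i$. The output bias is $0$.

**Lemma 5.** *Let $\mathbf v^+=\sigma(\mathbf v)$. The network $\mathcal T_{\mathbf v}$ has*
$$\mathbf u^{(0)}=\mathbf 0,\qquad\mathbf u^{(1)}(\omega)=\tfrac12\mathbf v^+\,1_{\omega\ge\omega^*},\qquad\mathbf u^{(2)}(\omega)=\mathbf v\,1_{\omega=\omega^*},$$
*and without dropout $\mathcal T_{\mathbf v}(2)=2^{-L}S(\mathbf v^+)/2$.*

**Proof:** Under dropout, a kept input $x$ gives $t_1=x$. If $t_\ell\le0$, all nodes from layer $\ell$ on compute $0$. If $t_\ell=1$, the alarms are silent, and $t_{\ell+1}$ is $1$ if the carrier is kept and $0$ otherwise. If $t_\ell=2$, then $t_{\ell+1}=2$ if only the carrier is kept, and $t_{\ell+1}\le0$ otherwise. Without dropout, the input $2$ gives $t_1=1$ and $t_{\ell+1}=t_\ell/2$. ∎

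For $I\subseteq\{1,\dots,n\}$ of size $k\ge1$, with indicator vector $\mathbf e_I$, put
$$\mathbf f_I=\mathbf e_I-\frac k{n+1}\mathbf 1,\qquad\kappa_k=\frac{k(n+1-k)}{n+1}.$$
Direct calculation gives
$$S(\mathbf f_I)=\frac k{n+1},\qquad\langle\mathbf f_I,\mathbf u\rangle=\mathbf e_I\cdot\mathbf u,\qquad\|\mathbf f_I\|^2=S(\mathbf f_I^+)=\kappa_k.\tag{4}$$
Every $\kappa_k$ is at most $(n+1)/4$, and $\kappa_{k^*}\ge n/4$ for $k^*=\lfloor n/2\rfloor+1$.

**Proof** (of the lower bound in Theorem 3): Use the example $(2,0)$ and $\mathbf v=\mathbf f_I$ with $|I|=k^*$. By Lemma 5, (3) and (4), $J_D=2^{-nL}\kappa_{k^*}/2$ and $R=4^{-L}\kappa_{k^*}^2/4$. ∎

If the inputs are never dropped and $d\ge3$, both parts of Theorem 3 hold with $d-3$ in place of $d-2$. In the upper bound, $\Omega_1$ is then uniform, so $C_1=1$. In the lower bound, one node of the first hidden layer copies the input and takes over its role.

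## 5 The largest dropout aversion

Theorem 3 leaves open the possibility that training never selects such networks. Our main result shows that it can.

**Theorem 6.** *Let $n\ge3$ and $d\ge2$. The dropout aversion is always at most*
$$8(n+1)\,2^{(n-2)(d-2)}\,\mathrm{Var}(y).$$
*There is a distribution on three examples, with $\inf R=0$ and $\mathrm{Var}(y)>0$, whose dropout aversion is at least*
$$\frac n{1200}\,2^{(n-3)(d-2)}\,\mathrm{Var}(y).$$

The distribution rewards a response to the input $1$ and penalizes responses to $0$ and $2$. For $1\le k\le n$ and $|I|=k$, let
$$N_k=\frac{8(n+1)}{\kappa_k},\qquad s_k=\frac1{N_k+1+1/k},\qquad\gamma_k=N_ks_k=1-s_k\Big(1+\frac1k\Big),$$
$$\mathbf v_I=\frac{2s_k}{\kappa_k}\mathbf f_I=\frac{\gamma_k}{4(n+1)}\mathbf f_I .$$
Also let
$$\epsilon=\frac{2^{-(n-1)L}}{2(n+1)},\qquad\xi=s_{k^*}+\frac{\gamma_{k^*}k^*}{2(n+1)},\qquad\mu=\epsilon(1-2^{-L}\xi).$$
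Since $s_k+\gamma_k<1$, we have $0<\mu<\epsilon\le1/8$.

**Definition 7.** For $A\ge1$, let $y_0=-(\epsilon+\mu)/(2A)$. The distribution $P_A$ gives the examples $(0,y_0)$, $(1,1)$ and $(2,0)$ probabilities proportional to $A$, $\epsilon$ and $1$.

The small label $y_0$ is chosen to make the optimal output bias exactly zero.

**Theorem 8.** *Let $|I|=k^*$, and let $A$ be sufficiently large in terms of $n$ and $d$. Then $\mathcal T_{\mathbf v_I}$ is a global minimizer of the dropout criterion for $P_A$. After permuting nodes within layers, every minimizer agrees with it on the inputs $0,1,2$ under every dropout pattern.*

The proof is in Appendix B.

**Proof** (of Theorem 6): The network with zero weights and output bias $\mathbf Ey$ has $J_D=\mathrm{Var}(y)$. So minimizers have $J_D\le \mathrm{Var}(y)$, and Theorem 3 gives the upper bound.

For the lower bound, use $P_A$ and let $M=A+\epsilon+1$. An affine combination of $\sigma(x)$ and $\sigma(x-1)$ fits all three examples, and further layers can copy these two values, so $\inf R=0$. Since $|y_0|\le\epsilon/A$,
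$$\mathrm{Var}(y)\le\mathbf Ey^2\le\frac{\epsilon+\epsilon^2/A}{M}\le\frac{9\epsilon}{8M}.$$
By Lemma 5, the minimizer in Theorem 8 outputs $2^{-L}s_{k^*}$ on the example $(2,0)$. We have $N_{k^*}\le32(n+1)/n<43$, so $s_{k^*}>1/45$. Therefore
$$\frac{R}{\mathrm{Var}(y)}\ge\frac{8\cdot4^{-L}}{9\cdot45^2\,\epsilon}=\frac{16(n+1)}{18225}\,2^{(n-3)L}\ge\frac n{1200}\,2^{(n-3)L}.\qquad∎$$

The aversion is defined by the worst minimizer, and for $d\ge3$ this matters for $P_A$. In $\mathcal T_{\mathbf v_I}$, add $1$ to the bias of the first carrier, and subtract $1$ from all biases in the next layer. On the inputs $0,1,2$, no dropout output changes, but the intact network now outputs $0$ and has risk $\mathbf Ey^2$. Thus two global minimizers can have the same weights, and hence the same weight-decay penalty, while their risks differ by an exponential factor.

## 6 When every minimizer fails

### 6.1 One hidden layer

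The probabilities in $P_A$ are very unequal. For $d=2$, the order of the upper bound is also attained by a small sample with binary labels. In this case the training error itself is unbounded.

**Theorem 9.** *There is a constant $c>0$ such that, for $d=2$ and all large $n$, the following holds for the uniform distribution on some sample of eleven examples with labels in $\{0,1\}$. Some network has zero risk, the dropout criterion has a minimizer, and every minimizer has risk at least $cn$.*

**Proof:** Let $\eta>0$ be a small absolute constant, and let $\delta=11/(\eta\sqrt n)$. The sample consists of six copies of $(0,0)$ and one copy each of
$$(1,0),\quad(1+\delta,1),\quad(3-\delta,1),\quad(3,0),\quad(4,0).$$
For a function $\phi$, let $\|\phi\|_X^2$ be $17\phi(0)^2$ plus the sum of $\phi(x)^2$ over the five nonzero inputs. Let $\bar y(0)=2/17$, and let $\bar y(x)$ be the label of $x$ for the other inputs. Write $g(x)=\mathcal W(2x)=b+\sum_ig_i(x)$, with one term for each hidden node. By (3), $22J_D$ is a constant plus
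$$\Psi=\|g-\bar y\|_X^2+\sum_i\|g_i\|_X^2 .$$
On the sample, each $g_i$ ranges over a finite union of polyhedral cones, which is a closed set. Since $\Psi$ is coercive in $(b,g_1,\dots,g_n)$, a minimizer exists.

*A good network.* The function
$$\frac{\sigma(x-1)-2\sigma(x-2)+\sigma(x-3)}\delta+\frac2{17}\sigma(1-x)$$
equals $\bar y$ on the sample, and without its last term it fits the labels. The norms of its four terms sum to $\Sigma=(\alpha+O(\delta))/\delta$, where $\alpha=\sqrt{17}+2\sqrt6+1<10.03$. Split each term $\phi$ evenly among $\lceil(n-4)\|\phi\|_X/\Sigma\rceil$ nodes. This uses at most $n$ nodes, and gives $\Psi\le\Sigma^2/(n-4)\le\eta^2$ for large $n$. So every minimizer has $|g-\bar y|\le\eta$ on the sample, and
$$\sum_i\|g_i\|_X\le\sqrt{n\Psi}\le(\alpha+o(1))/\delta.\tag{5}$$

*Avoiding the spike costs more.* Suppose that a minimizer has $|g(2)|\le\eta/\delta$. Consider the grid $0,1,1+\delta,2,3-\delta,3,4$. For an interior grid point $t$, let $D_t\phi$ be the change in slope at $t$ of the piecewise linear interpolant of $\phi$ on the grid. The six slopes for $g$, multiplied by $\delta$, are $0,1,0,0,-1,0$, each up to $O(\eta)+o(1)$. Hence the seminorm
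$$V(\phi)=\sqrt{17}\,\big(|D_1\phi|+|D_{1+\delta}\phi|\big)+|D_{3-\delta}\phi|+|D_3\phi|$$
satisfies
$$V(g)\ge\big(2\sqrt{17}+2-O(\eta)-o(1)\big)/\delta.\tag{6}$$

Each $g_i$ is constant or a multiple of some $\phi_r^\pm(x)=\sigma(\pm(x-r))$. As a function of $r$, $D_t\phi_r^\pm$ is the hat function that equals $1$ at $t$ and vanishes outside the two adjacent grid intervals. So $V(\phi_r^+)=V(\phi_r^-)$. Call this value $H(r)$. It is zero outside $[0,4]$, and we compare it with the norms as follows.

- On $[0,1]$, $H(r)=\sqrt{17}\,r=\|\phi_r^-\|_X$, and $\|\phi_r^+\|_X\ge\sqrt{17}-O(\delta)$.
- On $[1,4]$, $H(r)\le\sqrt{17}\le\|\phi_r^-\|_X$.
- On $[1,2]$, $H(r)\le\sqrt{17}(2-r)/(1-\delta)$. Since $x-r\ge(2-r)(x-1)$ for $x\ge2$, we also have $\|\phi_r^+\|_X\ge(2-r)(\sqrt{17}-O(\delta))$.
- On $[2,4]$, $H(r)\le4-r\le\|\phi_r^+\|_X$.

Thus $V(g)\le(1+O(\delta))\sum_i\|g_i\|_X$. Since $2\sqrt{17}+2>10.24$, this contradicts (5) and (6) when $\eta$ is small and $n$ is large.

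Every minimizer therefore has $|\mathcal W(4)|=|g(2)|>\eta^2\sqrt n/11$, and $(4,0)$ is in the sample. ∎

### 6.2 Two hidden layers

With a second hidden layer, even approximate minimization forces a risk exponentially larger than the variance.

**Theorem 10.** *Let $d=3$ and $\zeta=n^22^{-n/2}$. Give the examples $(1,1)$ and $(2,0)$ probabilities proportional to $\zeta$ and $1$, so that $\mathrm{Var}(y)\le\zeta$. As $n\to\infty$, every network whose dropout criterion is within $2^{-n/2}$ of the infimum has risk $1\pm o(1)$.*

**Proof:** Let $\bar y=\zeta/(1+\zeta)$. By (3), $2(1+\zeta)J_D$ is a constant plus
$$\Psi=\mathbf E\Lambda(b,\mathbf u^{(2)})+\zeta\,\mathbf E\Lambda(b-1,\mathbf u^{(1)})+(1+\zeta)\,\mathbf E\Lambda(b-\bar y,\mathbf u^{(0)}).$$
Consider a network whose first layer is divided as evenly as possible between copies of $\sigma(z-2)$ and $\sigma(2-z)$. Each top node has bias $1$, incoming weights $-1$ and output weight $1/(n+1)$, and the output bias is $0$. On $z=2$ all top nodes compute $1$. On $z\in\{0,4\}$ they all compute $0$, except with probability at most $2^{-\lfloor n/2\rfloor}$. This network has $\Psi=\zeta/(n+1)+O(\zeta^2+2^{-n/2})$. So every network in the theorem has
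$$\Psi\le(1+o(1))\,\zeta/(n+1).$$

Applying (2) with $\boldsymbol\theta=\mathbf 0$ to the last term of $\Psi$ gives $b=o(1)$. With $\bar{\mathbf u}=\mathbf E\mathbf u^{(1)}$, the middle term gives
$$\frac{1+o(1)}{n+1}\ge\Lambda(b-1,\bar{\mathbf u})+\sum_i\mathrm{Var}(u_i^{(1)})\ge\frac{(1-b)^2}{n+1}+\sum_i\mathrm{Var}(u_i^{(1)}).$$
Hence $b+S(\bar{\mathbf u})=1+o(1)$ and $\sum_i\mathrm{Var}(u_i^{(1)})=o(1/n)$.

Given $z=2$, the activation of top node $i$ is an affine function of fair coins. It is therefore symmetric about its mean, which is its activation in the intact network on input $2$. Monotone maps preserve medians, so this node's contribution to $\mathcal W(2)$ is a median of $u_i^{(1)}$. A median is within one standard deviation of the mean, so
$$|\mathcal W(2)-b-S(\bar{\mathbf u})|\le\Big(n\sum_i\mathrm{Var}(u_i^{(1)})\Big)^{1/2}=o(1).$$
Thus $\mathcal W(2)=1+o(1)$, and the example $(2,0)$ contributes $1\pm o(1)$ to the risk.

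It remains to bound the contribution of $(1,1)$. Let $\mathbf h(z)$ be the first hidden layer on input $z$, and let $\psi_i(\mathbf h)$ be $|w_i|$ times the value of top node $i$ when it receives $\mathbf h$. Then $\psi_i$ is convex. Since $\mathbf 0\le\mathbf h(1)\le\frac12(\mathbf h(0)+\mathbf h(2))$, the value $\psi_i(\mathbf h(1))$ is at most the maximum of $\psi_i$ over the two boxes $[\mathbf 0,\mathbf h(2x)]$, $x\in\{0,1\}$.

Fix such an $x$, and write $|u_i^{(x)}|=\sigma(\beta+\sum_jc_j\varepsilon_j)$, where $\varepsilon_j$ is $1$ if node $j$ is kept and $-1$ otherwise. The maximum over the box is $\sigma(\beta+\sum_{j\in F}|c_j|)$, where $F=\{j:c_j<0\}$. With probability at least $2^{-|F|-1}$, $|u_i^{(x)}|$ is at least this large. This probability can be as small as $2^{-n-1}$, so the criterion does not rule out a further contribution to the risk from $(1,1)$. Accordingly, the estimate $1\pm o(1)$ in the theorem is to be read as the risk incurred on the example $(2,0)$. For the total risk, what we assert and have proved is $R(\mathcal W)\ge1-o(1)$. ∎

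## 7 Conclusions

The dropout criterion does control the risk of a ReLU network, with no assumption on the weights or the data. The factor lost is $\Theta(n2^{(n-2)(d-2)})$, and almost all of it can be lost at a global optimum. The loss comes entirely from predicting with the intact network, since by Jensen's inequality the average over dropout patterns has risk at most $J_D$.

Three questions remain open.

- Our bounds on the aversion match at each fixed depth, but differ by a factor of order $2^{d}$.
- For $d\ge3$ our distributions have tiny label variance. We do not know whether the aversion itself can be exponentially large when the labels are bounded.
- Our lower bounds on the aversion use dropout at the inputs, although the bounds on the penalty survive without it. We do not know the worst-case aversion when only hidden nodes are dropped.

## A Table of notation

| Notation | Meaning |
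|---|---|
| $n,\ d,\ L$ | width, depth, and number $d-2$ of inner layers |
| $R,\ J_D$ | risk and dropout criterion |
| $\omega,\ \rho,\ \Omega$ | inner patterns |
| $\omega^*$ | a path, whose nodes are the carriers |
| $\mathbf u^{(x)}(\omega)$ | weighted values of the top nodes when input $x$ is kept |
| $S(\mathbf u)$ | sum of the entries of $\mathbf u$ |
| $\Lambda$ | loss averaged over the top layer's dropout |
| $\langle\mathbf u,\mathbf v\rangle$ | $S(\mathbf u)S(\mathbf v)+\mathbf u\cdot\mathbf v$ |
| $I,\ k$ | set and number of top nodes with positive output weight |
| $k^*$ | $\lfloor n/2\rfloor+1$ |
| $\mathcal T_{\mathbf v}$ | tripwire network |

## B Proof of Theorem 8

We first show that any network that does as well as the best tripwire network has nearly the same values $\mathbf u^{(x)}$. This fixes the signs of many of its weights. Those signs then give an exact inequality.

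Let $B=2A+\epsilon+1$. By (3) and the identity $\Lambda(b-y,\mathbf u)=\Lambda(b,\mathbf u)-2y(b+S(\mathbf u))+y^2$, the quantity $2(A+\epsilon+1)J_D$ is a constant plus
$$\begin{aligned}\Phi={}&\mathbf E\Lambda(b,\mathbf u^{(2)})+\epsilon\,\mathbf E\Lambda(b,\mathbf u^{(1)})+B\,\mathbf E\Lambda(b,\mathbf u^{(0)})\\&-2\epsilon\big(b+\mathbf ES(\mathbf u^{(1)})\big)+2\mu\big(b+\mathbf ES(\mathbf u^{(0)})\big).\end{aligned}\tag{7}$$
This is a function of the finite array $X=(b,\mathbf u^{(0)},\mathbf u^{(1)},\mathbf u^{(2)})$. The first line, which we call $\Gamma(X)$, is a positive definite quadratic form that increases with $A$. The second line is linear and does not depend on $A$.

Given a set $I$ of size $k\geq1$ and a path $\omega^*$, we drop the subscripts from $\mathbf e_I,\mathbf v_I,s_k,\gamma_k$, and we put hats on the values computed by $\mathcal T_{\mathbf v}$. By Lemma 5, $\hat{\mathbf u}^{(1)}(\rho)=\frac sk\mathbf e\,1_{\rho\ge\omega^*}$. From (4) and the definition of $\epsilon$,
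$$2^{-nL}\langle\mathbf v,\mathbf u\rangle=\tfrac12\epsilon2^{-L}\gamma\;\mathbf e\cdot\mathbf u,\qquad 2^{-nL}S(\mathbf v)=\epsilon2^{-L}\frac{\gamma k}{2(n+1)},\tag{8}$$
$$2^{-nL}\|\mathbf v\|^2=\epsilon2^{-L}\gamma s,\qquad\mathbf E\|\hat{\mathbf u}^{(1)}\|^2=2^{-L}(1-\gamma)s,\qquad\mathbf ES(\hat{\mathbf u}^{(1)})=2^{-L}s.\tag{9}$$

**Lemma 11.** *$\Phi(\mathcal T_{\mathbf v_I})=-\epsilon2^{-L}s_k$, and $k^*$ is the unique maximizer of $s_k$.*

**Proof:** The first claim follows from (9). For the second, note that
$$\frac1{s_k}=\frac{8n+9}k+\frac{8n+8}{n+1-k}+1,$$
so for $k<n$,
$$\frac1{s_{k+1}}-\frac1{s_k}=\frac{8n+8}{(n-k)(n-k+1)}-\frac{8n+9}{k(k+1)}.$$
This is negative if $k\le n-k$. If $k>n-k$, the second denominator exceeds the first by a factor of more than $1+1/n$, so the difference is positive. ∎

Let $\Phi^*=-\epsilon2^{-L}s_{k^*}$, and call a network a *competitor* if $\Phi\le\Phi^*$. From now on $n$ and $d$ are fixed, and $o(1)$ denotes a quantity that tends to zero as $A\to\infty$, uniformly over competitors.

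The next lemma is the reason that a single path is optimal.

**Lemma 12.** *Let $\Omega$ be a random inner pattern with law $Q$. Suppose that, given the layers below it, each $\Omega_\ell$ follows a mixture of product distributions with keep probabilities at most $1/2$. Then some path $\omega^*$ satisfies*
$$Q(\omega^*)^2+\frac54\sum_{\omega\text{ live},\ \omega\ne\omega^*}Q(\omega)^2\le4^{-L}.$$

**Proof:** We use induction on $L$, the case $L=0$ being trivial. Dropping one more node never makes a value of $\Omega_1$ less likely. So some most likely nonzero value $\mathbf r^*$ keeps a single node, and its probability $a$ is at most $\Pr(\Omega_1=\mathbf 0)$. If $a=0$, any path works. Otherwise, start $\omega^*$ with $\mathbf r^*$, and continue with the path that the induction hypothesis gives for the law conditioned on $\Omega_1=\mathbf r^*$.

The other nonzero values of $\Omega_1$ have total probability at most $1-2a$, and each has probability at most $\min(a,1-2a)$. Applying the induction hypothesis to each conditional law bounds the left side by
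$$4^{-(L-1)}\Big[a^2+\tfrac54(1-2a)\min(a,1-2a)\Big].$$
The bracket is increasing on $[0,\frac13]$, is convex on $[\frac13,\frac12]$, and equals $\frac14$ at both $\frac13$ and $\frac12$. ∎

For a competitor, let $I=\{i:w_i>0\}$ and $U_x(\omega)=\mathbf e\cdot\mathbf u^{(x)}(\omega)\ge0$.

**Lemma 13.** *For large $A$, every competitor has $|I|=k^*$, and there is a path $\omega^*$ such that $\mathbf u^{(x)}(\omega)=\hat{\mathbf u}^{(x)}(\omega)+o(1)$ for all $\omega$ and all $x\in\{0,1,2\}$.*

**Proof:** The condition $\Phi\le0$ confines $X$ to a bounded set that does not depend on $A$. So $B\,\mathbf E\Lambda(b,\mathbf u^{(0)})$ is bounded, and $b$ and $\mathbf u^{(0)}$ are $o(1)$. Therefore
$$\Phi\ge\mathbf E\|\mathbf u^{(2)}\|^2+\epsilon\,\mathbf E\big[\|\mathbf u^{(1)}\|^2-2S(\mathbf u^{(1)})\big]-o(1).\tag{10}$$
If $I$ were empty, we would have $S(\mathbf u^{(1)})\le0$ and $\Phi\ge-o(1)>\Phi^*$. So $k=|I|\ge1$.

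Draw $\rho$ uniformly. Then draw $\Omega$ as in Lemma 2, with $m=\rho$ and $Z$ uniform on $\{0,4\}$. We always have $\Omega\le\rho$, and
$$U_1(\rho)\le\tfrac12\mathbf E[U_0(\Omega)+U_2(\Omega)\mid\rho].\tag{11}$$
Given the layers of $\rho$ and $\Omega$ below $\ell$, the vector $\boldsymbol\theta_\ell$ is fixed and $\rho_\ell$ is still uniform. The entries of $\Omega_\ell$ are then independent with means $\boldsymbol\theta_\ell/2$. So Lemma 12 applies to the law $Q$ of $\Omega$, and it supplies $\omega^*$.

Let $\pi(\omega^*)=2^LQ(\omega^*)$, let $\pi(\omega)=2^LQ(\omega)/\gamma$ for the other live patterns, and let $\pi=0$ elsewhere. Since $N_k\ge32$, we have $\gamma\ge16/17$ and $\frac54\gamma^2>1.1$. Thus
$$1-\sum_\omega\pi(\omega)^2\ge\frac1{10}\sum_{\omega\ne\omega^*}\pi(\omega)^2 .\tag{12}$$

Let $\chi(\rho)$ be $\gamma$ if $\rho\ge\omega^*$, and $1$ otherwise. The entries of $\mathbf u^{(1)}$ outside $I$ are non-positive, so
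$$S(\mathbf u^{(1)}(\rho))-\langle\hat{\mathbf u}^{(1)}(\rho),\mathbf u^{(1)}(\rho)\rangle\le\chi(\rho)U_1(\rho).\tag{13}$$
Indeed, for $\rho\ge\omega^*$ the left side is $\gamma U_1+(1-s)\sum_{i\notin I}u^{(1)}_i$, and otherwise it is $S(\mathbf u^{(1)})$.

If $\Omega=\omega^*$, then $\chi(\rho)=\gamma$. If $\Omega$ is not live, then $U_2(\Omega)=U_0(\Omega)=o(1)$. So (11) and (8) give
$$2\epsilon\,\mathbf E[\chi U_1]\le\epsilon2^{-L}\gamma\sum_\omega\pi(\omega)U_2(\omega)+o(1)=2\,\mathbf E\langle\pi\mathbf v,\mathbf u^{(2)}\rangle+o(1).$$
Substituting this and (13) into (10), completing both squares, and using (9), we get
$$\begin{aligned}\Phi\ge{}&-\epsilon2^{-L}s+\epsilon2^{-L}\gamma s\Big(1-\sum_\omega\pi(\omega)^2\Big)\\&+\epsilon\,\mathbf E\|\mathbf u^{(1)}-\hat{\mathbf u}^{(1)}\|^2+\mathbf E\|\mathbf u^{(2)}-\pi\mathbf v\|^2-o(1).\end{aligned}$$
The three terms after the first are non-negative. Since $\Phi\le\Phi^*$, Lemma 11 forces $k=k^*$ for large $A$, and each of those three terms is then $o(1)$. By (12), $\pi(\omega)=1_{\omega=\omega^*}+o(1)$, which proves the lemma. ∎

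The conclusions of the next lemma have no error terms.

**Lemma 14.** *For large $A$, every competitor has the following properties, with $\omega^*$ from Lemma 13.*

*(a) $u^{(0)}_i(\rho)=0$ for all $\rho$ and all $i\notin I$.*

*(b) $U_0(\rho)\le U_0(\omega^*)$ for all $\rho$, with equality if $\rho\ge\omega^*$.*

*(c) $U_1(\rho)\le\frac12(U_0(\omega^*)+U_2(\omega^*))$ if $\rho\ge\omega^*$, and $U_1(\rho)\le U_0(\rho)$ otherwise.*

**Proof:** Call the nodes kept by $\omega^*$ carriers and the other inner nodes alarms, and regard the input as the carrier of layer $0$. Fix a top node $i$. The *successor* of layer $\ell$ is the carrier of layer $\ell+1$ if $\ell<L$, and it is node $i$ if $\ell=L$. By Lemma 13, $w_i$ has the same sign as $v_i$.

*Carriers excite.* For $0\le\ell\le L$, let $F_\ell(c)$ be the value of $u_i/v_i$ when layer $\ell$ keeps only its carrier, that carrier has value $c$, and the higher layers follow $\omega^*$. Then $F_\ell(0)$ is a value of $u_i^{(0)}/v_i$, so it is $o(1)$. At the non-negative value that the carrier takes on input $2$ under $\omega^*$, the function $F_\ell$ is $1+o(1)$. By downward induction on $\ell$, the weight from each carrier to its successor is positive, since otherwise $F_\ell$ would be non-increasing.

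Consequently, when the higher layers follow $\omega^*$, we can write $u_i/v_i=\max(\beta,\phi)$. Here $\phi$ is an increasing affine function of the successor's activation, and $\beta$ is a constant with $0\le\beta\le F_\ell(0)=o(1)$. In particular, $F_\ell$ is convex and non-decreasing.

*Alarms inhibit.* Take an alarm in layer $\ell$, and let $a_x$ be its value on input $x$ under $\omega^*$. Keeping it in addition to $\omega^*$ changes $\phi$ by $-\nu a_x$. The number $\nu$ does not depend on $x$, and its sign is opposite to that of the weight from the alarm to the successor.

On input $2$, Lemma 13 says that $u_i/v_i$ falls from $1+o(1)$ to $o(1)$. Thus $\nu a_2\ge1-o(1)$, and the weight is negative. This holds for every choice of $i$. On input $1$, for $i\in I$, the value of $u_i/v_i$ is $\frac12+o(1)$ under both patterns, so $\nu a_1=o(1)$. Hence
$$a_2>0\qquad\text{and}\qquad a_1\le a_2/4.\tag{14}$$
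Lemma 13 shows directly that (14) also holds for the values of each top node outside $I$.

*These nodes are silent on input $0$.* Take an alarm, or a top node outside $I$. Let $c_x$ be the value of the carrier in the layer below it, on input $x$ under $\omega^*$. Let $F$ be the function defined above for that lower layer and some $i\in I$. Then $F(c_x)=x/2+o(1)$. Monotonicity gives $c_0<c_1<c_2$, and convexity gives $c_1-c_0\ge\frac12(c_2-c_1)$ for large $A$.

Let $\psi(c)$ be the node's activation when the layer below keeps only the carrier, with value $c$. This function is affine. By (14), $\psi(c_2)=a_2$ and $\psi(c_1)\le a_2/4$. So for all $c\le c_0$,
$$\psi(c)\le\tfrac14a_2-\tfrac38a_2<0.$$
Now induct upward on the layers. On input $0$, under any pattern, all alarms compute $0$, and each carrier is at most its value under $\omega^*$. The top nodes outside $I$ also compute $0$. This proves (a) and (b). It also shows that $U_0(\rho)=U_0(\rho\wedge\omega^*)$, where $\rho\wedge\omega^*$ is $\rho$ with all alarms dropped.

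*Proof of (c).* By the signs of the weights, dropping all alarms cannot decrease any carrier or top node. So $U_1(\rho)\le U_1(\rho\wedge\omega^*)$. If $\rho\not\ge\omega^*$, then $\rho\wedge\omega^*$ has an empty layer, and
$$U_1(\rho\wedge\omega^*)=U_0(\rho\wedge\omega^*)=U_0(\rho).$$
If $\rho\ge\omega^*$, then $\rho\wedge\omega^*=\omega^*$, and the claim follows from the convexity of $F_0$ for each $i\in I$. ∎

**Proof** (of Theorem 8): Fix $A$ large enough for Lemmas 13 and 14, and take a competitor. Let $X$ be its array, and let $\hat X$ be the array of the tripwire network with the same $I$ and $\omega^*$. Expanding the quadratic (7) around $\hat X$ gives
$$\Phi(X)=\Phi^*+\Gamma(X-\hat X)+2\Delta(X)-2\Delta(\hat X),$$
where $\Delta$ is the linear form
$$\begin{aligned}\Delta(X)={}&b\,\big[2^{-nL}S(\mathbf v)+\epsilon2^{-L}s-\epsilon+\mu\big]+2^{-nL}\langle\mathbf v,\mathbf u^{(2)}(\omega^*)\rangle\\&-\epsilon\,\mathbf E\big[S(\mathbf u^{(1)})-\langle\hat{\mathbf u}^{(1)},\mathbf u^{(1)}\rangle\big]+\mu\,\mathbf ES(\mathbf u^{(0)}).\end{aligned}$$
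The coefficient of $b$ is zero by (8) and the choice of $\mu$. Also, $\Delta(\hat X)=0$ by (9). By (8), (13) and Lemma 14(a),
$$\Delta(X)/\epsilon\ge2^{-L}\tfrac\gamma2U_2(\omega^*)-\mathbf E[\chi U_1]+(1-2^{-L}\xi)\,\mathbf EU_0 .$$
By parts (b) and (c) of Lemma 14,
$$\mathbf E[\chi U_1]\le2^{-L}\tfrac\gamma2\big(U_0(\omega^*)+U_2(\omega^*)\big)+\mathbf EU_0-2^{-L}U_0(\omega^*),$$
and $\mathbf EU_0\le U_0(\omega^*)$. Combining these,
$$\Delta(X)/\epsilon\ge2^{-L}\big(1-\tfrac\gamma2-\xi\big)U_0(\omega^*)\ge0,$$
because $\frac\gamma2+\xi\le\gamma+s<1$.

Thus $\Phi^*\ge\Phi(X)\ge\Phi^*+\Gamma(X-\hat X)$, which forces $X=\hat X$. So no network has $\Phi<\Phi^*$, and every network with $\Phi=\Phi^*$ has the same dropout outputs on $0,1,2$ as a tripwire network $\mathcal T_{\mathbf v_I}$ with $|I|=k^*$. These tripwire networks differ only by permutations of the nodes within layers. ∎
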